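# Compatibility of marginal Cox models across propensity score weighted target populations with multiple or factorial treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propensity score weighted Cox regression estimates a marginal hazard ratio if hazards are proportional in the target population of the weights. Reporting several target populations imposes this assumption several times on one outcome model. We study when this is possible. With $J+1$ treatments, the deciding condition is that every nonempty subfamily of the populations has size less than $(J+1)/J$ times the dimension spanned by its tilting functions. If it holds, almost every admissible choice of positive initial hazards extends to a model with proportional hazards in all the populations, on a sufficiently short follow-up window. If it fails, almost no choice does, on any window. For mixtures of two populations with continuous survival curves, we remove the exceptional set. Proportional hazards in three such populations with three distinct treatments, or in four with two distinct treatments, forces all the populations to have the same survival curves. In the remaining case of two treatments, two subgroups and their union, proportional hazards can hold under complete follow-up. If the subgroup hazard ratios differ, the overall hazard ratio is then determined by these ratios and the prevalence, through a Kullback–Leibler equation.

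**Keywords: causal inference, factorial design, hazard ratio, multiple treatment, non-collapsibility, propensity score, target population**

## 1 Introduction

Balancing weights let an analyst choose the population on which treatments are compared [1, 2]. Zhao, Yang and Li [3] combined these weights with the marginal Cox model for multiple and factorial treatments. They proved consistency and derived a sandwich variance for a general class of weights, including inverse probability weights (IPW), weights for the recipients of a given treatment (ATT), and overlap weights (OW). Their theorem assumes proportional hazards (PH) in the chosen population, and they advise against the method when PH fails. Studies often report several weightings, together with subgroups or factorial margins. All these populations share one conditional survival distribution, so the PH assumptions needed to apply the theorem to each of them may contradict one another.

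Earlier work mostly concerns the passage from a conditional Cox model to one marginal model. Averaging over a prognostic covariate generally destroys PH [4, 5, 6], although some frailty distributions preserve it [7, 8]. The closest work is that of Ding, Lin and Hsu [9], who observed that a mixture of two subgroups with constant hazard ratios does not have a constant hazard ratio in general. Such arguments do not say whether *some* choice of baseline hazards makes all the models correct. In [3] each target population has its own unrestricted baseline hazard, so this is the relevant question.

We make three contributions.

1. We give a counting condition that decides whether a finite family of populations can satisfy PH near the start of follow-up, for almost every admissible choice of positive initial hazards (Section 2.1).
2. For mixtures of two populations we prove impossibility for all hazard ratios, assuming only continuous survival curves. With three distinct treatments, PH cannot hold in a subgroup, its complement and their union unless the split has no effect on any survival curve (Section 2.2).
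3. With two treatments such models do exist. For unequal subgroup hazard ratios, we find all of them under complete follow-up (Section 2.3).

Section 3 applies these results to the populations of [3].

The counting condition is known in combinatorial rigidity. It is the matroid version of Laman's condition [10] introduced by Develin, Martin and Reiner [11], whose theorem supplies the linear step of our existence proof. The converse uses Ax's transcendence theorem [12]. To our knowledge, the link with Cox models and the three theorems below are new.

## 2 Proportional hazards in several target populations

### 2.1 Weighted marginal Cox models and a counting condition

Let $X$ be the covariates, and let $e_z(X)$ be the propensity to treatment $z\in\{0,\dots,J\}$, where $J\ge1$. A tilting function $h\ge0$ with $0<E\,h(X)<\infty$ defines a target population and the weights $h/e_z$. IPW corresponds to $h=1$, ATT to $h=e_j$, and OW to $h=(\sum_j1/e_j)^{-1}$.

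Fix $r$ distinct populations, with tilting functions $h_1,\dots,h_r$ scaled to have mean one, and write $E_\ell\, g=E\{h_\ell(X)g(X)\}$. The *rank* of a subfamily $A\subseteq\{1,\dots,r\}$ is the dimension of the span of $\{h_\ell(X):\ell\in A\}$.

An *outcome model* is a collection of conditional survival functions $S_z(t\mid x)$ for the potential survival times. Its marginal survival functions and cumulative hazards are

$$S_{z\ell}(t)=E_\ell\, S_z(t\mid X),\qquad \Lambda_{z\ell}(t)=-\log S_{z\ell}(t).$$

Throughout, $S_{z\ell}(0)=1$ and $S_{z\ell}$ is continuous and positive on the follow-up window, which is $[0,T_0]$ or $[0,\infty)$. The marginal Cox model holds in population $\ell$ if, on the window,

$$\Lambda_{z\ell}(t)=\theta_{z\ell}\,\Lambda_{0\ell}(t),\qquad z=0,\dots,J, \tag{1}$$

for constants $\theta_{z\ell}\in(0,\infty)$ with $\theta_{0\ell}=1$. This property does not depend on which treatment is the reference. Any outcome model can be combined with unconfounded assignment and independent censoring, so those assumptions of [3] impose no further restriction.

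Define

$$V=\{(E_1g,\dots,E_rg): g\text{ bounded}\}\subseteq\mathbb R^r,$$

and let $V_+$ be the subset obtained from functions with $\inf g>0$. The dimension of $V$ is the rank of the family, and $V_+$ is a nonempty open cone in $V$.

We say that an outcome model has *initial hazards* $\lambda=(\lambda_{z\ell})$ if

$$\Lambda_{z\ell}(t)/\kappa(t)\to\lambda_{z\ell}\in(0,\infty)\qquad\text{as }t\downarrow0,$$

for some positive function $\kappa(t)\to0$. Usually $\kappa(t)=t$. Each row $\lambda_z=(\lambda_{z\ell})_\ell$ lies in $V$, and (1) forces $\theta_{z\ell}=\lambda_{z\ell}/\lambda_{0\ell}$. We call $\lambda$ *admissible* if $\lambda\in V_+^{J+1}$, that is, if it averages conditional hazards that are bounded above and away from zero. "Almost every" refers to Lebesgue measure on $V^{J+1}$.

**Theorem 1.** *Consider the condition*

$$J\,|A|<(J+1)\operatorname{rank}(A)\qquad\text{for every nonempty }A\subseteq\{1,\dots,r\}. \tag{2}$$

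*(a) Suppose (2) holds. For almost every admissible $\lambda$, there are $T_0>0$ and an outcome model with initial hazards $\lambda$ that satisfies (1) on $[0,T_0]$ in all $r$ populations. The arrays $(\theta_{z\ell})_{z\ge1}$ attained in this way contain a nonempty open subset of $\mathbb R^{Jr}$.*

*(b) Suppose (2) fails. For almost every $\lambda\in V^{J+1}$ with positive entries, no outcome model with initial hazards $\lambda$ satisfies (1) in all $r$ populations, on any window.*

In (b) the hazard ratios are already consistent with one another at time zero, because $\lambda\in V^{J+1}$. The theorem says that no choice of baseline hazards keeps them constant afterwards. Some exceptional set is unavoidable, since a Cox model in which the covariates have no effect satisfies (1) in every population.

### 2.2 A special case: mixtures of two populations

A family of rank two consists of two extreme populations $a,b$ and mixtures with tilting functions $(1-\alpha)h_a+\alpha h_b$, $0<\alpha<1$. The main example is a subgroup, its complement and their union. For $r\ge3$, condition (2) holds only when $J=1$ and $r=3$. In the other cases we can identify the exceptions exactly.

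Call two treatments *distinct* if their survival curves differ somewhere on the window in at least one population of the family.

**Theorem 2.** *Let (1) hold in every population of a family of rank two. Suppose that either*

*(i) $r\ge4$ and there are two distinct treatments, or*

*(ii) $r\ge3$ and there are three pairwise distinct treatments.*

*Then, for every treatment $z$, the curve $S_{z\ell}$ on the window is the same in all $r$ populations.*

The theorem requires neither initial hazards nor differentiability. It allows arbitrary subgroup baselines and arbitrary treatment-by-subgroup interactions.

### 2.3 Two treatments and complete follow-up

In the remaining case, let $a,b$ be disjoint subgroups, and let $b$ have prevalence $\alpha\in(0,1)$ in their union. Let the subgroup hazard ratios be $\theta_a>\theta_b>0$. Write

$$K(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$$

for the Bernoulli Kullback–Leibler divergence. For $\xi\in[0,1]$, put

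$$\theta(\xi)=(1-\xi)\theta_a+\xi\theta_b,\qquad \nu(\xi)=\frac{\xi\theta_b}{\theta(\xi)},\qquad D(\xi)=K(\xi,\alpha)-\theta(\xi)K\{\nu(\xi),\alpha\}. \tag{3}$$

**Theorem 3.** *The function $D$ has exactly one zero $\xi^*$ between $\alpha$ and $\xi^+=\alpha\theta_a/\{\alpha\theta_a+(1-\alpha)\theta_b\}$. Consider outcome models that satisfy (1) on $[0,\infty)$ in $a$, $b$ and their union, with hazard ratios $\theta_a$, $\theta_b$ and $\theta$, and whose six survival curves tend to zero. Such a model exists if and only if $\theta=\theta(\xi^*)$. The six curves are then unique up to a common change of time scale.*

For example, take equally prevalent subgroups with hazard ratios $1$ and $0.5$. Under complete follow-up, the only possible constant overall hazard ratio is approximately $0.71$. On a short enough window, every value strictly between $0.5$ and $1$ is possible (Appendix A.2).

## 3 Application: which weighted analyses can be correct together?

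**IPW, ATT and OW.** Suppose that $e_0,\dots,e_J$ and the overlap tilting function are linearly independent. Consider the $J+1$ ATT populations, the overall population and the overlap population. The only linear relation among them is $\sum_je_j=1$. A dependent subfamily therefore has rank $k\ge J+1$ and size $k+1$, and (2) holds because $J<k$. By Theorem 1(a), the PH assumption of [3] can hold for all these weightings at once on a short window, with hazard ratios ranging over an open set.

Now add any one further mixture of the ATT populations. There are then $J+3$ populations of rank $J+1$, and $J(J+3)\ge(J+1)^2$. By Theorem 1(b), PH fails in at least one of them for almost every choice of initial hazards. Thus IPW and the ATT weights already form a maximal compatible family among mixtures of the treatment groups.

**Multiple and factorial treatments.** Suppose that three treatments are pairwise distinct in the relevant family. Theorem 2(ii) then applies to each of the following triples, provided that its populations are distinct:

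- the recipients of one treatment, all other patients, and the overall population;
- in a two-way factorial study, the recipients of factor A, the non-recipients, and the overall population;
- the patients retained by trimming, those removed, and the overall population;
- a subgroup, its complement and their union, under any fixed tilting function.

In each triple, either the three populations have identical counterfactual survival curves, or at least one of the three Cox models is misspecified. This holds even when the propensity scores are known.

**Subgroup tables.** A partition into $k\ge2$ classes, together with the overall population, satisfies (2) exactly when there are at most $k$ treatments.

Consider also a forest plot that reports the overall population and both halves of $p\ge1$ binary splits, where the split indicators and the constant are linearly independent. A subfamily with $j\ge1$ complete splits and $i$ single halves has rank $j+i+1$ and size at most $2j+i+1$. A subfamily with no complete split is linearly independent. Hence (2) holds with two treatments, for every $p$. With three or more treatments it fails at the first split.

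## 4 Discussion

These results limit the simultaneous use of weighted marginal Cox models. They do not contradict the theorem of [3] for a single population. When PH fails, the Cox estimator still converges, but to an average that depends on censoring [4, 13]. Survival probabilities and restricted means are linear in the target population and have no compatibility problem.

The impossibility statements concern exact PH, and the departure can be small when events are rare. To see its size, let PH hold in $a$ and $b$ for three treatments, with initial hazards defined by $\kappa(t)=t$. Choose $\gamma\ne0$ with $\sum_z\gamma_z(\lambda_{za},\lambda_{zb})=0$. A second-order expansion shows that the cumulative hazards $\Lambda_z$ in the mixture satisfy

$$\sum_z\gamma_z\Lambda_z(t)=-\tfrac12\alpha(1-\alpha)\,t^2\sum_z\gamma_z(\lambda_{za}-\lambda_{zb})^2+o(t^2).$$

PH in the mixture would make the left side zero. When the sum on the right is nonzero, the relative departure from PH is thus of the order of the cumulative incidence.

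Two questions remain open. The window in Theorem 1(a) depends on $\lambda$, and we have treated complete follow-up only for rank two. For rank three or more, we have not classified the exceptional models in Theorem 1(b).

## Appendix A. Proof of Theorem 1

### A.1 Setup and notation

Products and exponentials of vectors in $\mathbb R^r$ are taken coordinatewise. The space $V$ contains the vector $\mathbf 1$. It separates the coordinates, because the populations are distinct. Let $k=\dim V$, and let $V^{(j)}$ be the span of all products of $j$ elements of $V$.

We use three published results.

**(R1)** [11, Theorem 4.3, for lines in $\mathbb C^{J+1}$.] Let $v_1,\dots,v_r$ be nonzero vectors spanning $\mathbb C^k$, with $J|A|<(J+1)\operatorname{rank}(A)$ for every nonempty subset $A$. Let $\varphi$ range over the linear maps $\mathbb C^k\to\mathbb C^{J+1}$ that annihilate no $v_\ell$. Then the tuples of lines $([\varphi v_1],\dots,[\varphi v_r])$ are Zariski dense in $(\mathbb P^J)^r$.

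**(R2)** [12, Theorem 3.] If $f_1,\dots,f_N\in\mathbb C[[s]]$ have zero constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

**(R3)** [14, curve selection.] If a point lies in the closure of a semianalytic set, there is a real-analytic curve that passes through the point at $s=0$ and lies in the set for small $s>0$.

### A.2 Existence

Apply (R1) to the vectors $h_\ell$. It says that the rational map

$$\lambda\mapsto\big([\lambda_{0\ell}:\dots:\lambda_{J\ell}]\big)_{\ell=1}^r \tag{A1}$$

on the complexification of $V^{J+1}$ is dominant. Its differential is therefore onto at a generic complex point, and hence at almost every real point.

The differential is onto exactly when every array in $(\mathbb R^r)^{J+1}$ has the form $(v_z+\lambda_z\eta)_z$ with $v_z\in V$ and $\eta\in\mathbb R^r$. Equivalently, the linear map

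$$L_\lambda:\mathbb R^r\to(\mathbb R^r/V)^{J+1},\qquad L_\lambda\eta=(\lambda_z\eta\bmod V)_z,$$

is onto. Fix an admissible $\lambda$ with this property, and define

$$G(t,\eta)=\left(\frac{\mathbf 1-\exp(-t\lambda_z\eta)}{t}\bmod V\right)_{z=0}^J .$$

This map is analytic at $t=0$, with $G(0,\eta)=L_\lambda\eta$ and $G(0,\mathbf 1)=0$. The implicit function theorem gives an analytic $\eta(t)$ with $\eta(0)=\mathbf 1$ and $G(t,\eta(t))=0$. Thus

$$S_z(t):=\exp\{-t\lambda_z\eta(t)\}\in V,\qquad -S_z'(0)=\lambda_z .$$

The coordinates of these curves satisfy (1).

It remains to realize them by an outcome model. Choose bounded functions $g_z$ with $\inf g_z>0$ and $(E_\ell g_z)_\ell=\lambda_z$. Choose a linear map $R$ from $V$ to the bounded functions such that $E_\ell(Rv)=v_\ell$. Put

$$p_z(t\mid x)=g_z(x)+\big[R\{-S_z'(t)-\lambda_z\}\big](x).$$

For small $T_0$, this function is positive on $[0,T_0]$ and has integral less than one there, uniformly in $x$. Use it as the conditional density on $[0,T_0]$, and place the remaining mass after $T_0$. Since $E_\ell\,p_z(t\mid X)=-S_{z\ell}'(t)$, the marginal survival curves are the required ones.

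The set of admissible $\lambda$ for which $L_\lambda$ is onto is open and nonempty, and (A1) is a submersion on it. The attainable hazard ratios therefore contain an open set. This proves (a). ∎

For two treatments, two disjoint subgroups and their union, $V^\perp$ is spanned by one vector $\omega$ with no zero entry. Then $L_\lambda$ is onto exactly when $\omega\lambda_0$ and $\omega\lambda_1$ are linearly independent, which means $\theta_a\ne\theta_b$. Varying $\lambda_{0a}/\lambda_{0b}$ gives every overall ratio strictly between $\theta_a$ and $\theta_b$, as stated in Section 2.3.

### A.3 Non-existence

Restrict attention to a subfamily that violates (2). The projection onto its coordinates maps $V$ onto the corresponding space for the subfamily, so null sets pull back to null sets. We may therefore assume

$$Jr\ge(J+1)k. \tag{A2}$$

Suppose that an outcome model with initial hazards $\lambda$ satisfies (1). Put $y_\ell(t)=\Lambda_{0\ell}(t)/\lambda_{0\ell}$. Then

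$$S_z(t)=\exp\{-\lambda_zy(t)\}\in V,\qquad y(t)/\kappa(t)\to\mathbf 1 .$$

We show that $\lambda$ belongs to a null set that depends only on $V$ and $J$.

**Case 1: $V^{(2)}\ne\mathbb R^r$.** We have $V^{(2)}\subseteq V^{(3)}$. If these spaces were equal, $V^{(2)}$ would contain every polynomial in elements of $V$. It would then equal $\mathbb R^r$, since $V$ separates coordinates. So there is a vector $\omega$ orthogonal to $V^{(2)}$ but not to $V^{(3)}$.

Write $F_z=\mathbf 1-S_z\in V$ and $B=\lambda_0\lambda_1(\lambda_1-\lambda_0)$. The vector $H=\lambda_1F_0-\lambda_0F_1$ belongs to $V^{(2)}$, and Taylor expansion gives

$$H=\tfrac12By^2-\tfrac16B(\lambda_0+\lambda_1)y^3+O(\kappa^4). \tag{A3}$$

Dividing by $\kappa^2$ and letting $t\downarrow0$ shows that $B\in V^{(2)}$, so $\langle\omega,B\rangle=0$.

This is a nontrivial polynomial equation in $\lambda$. Otherwise its homogeneous part $\langle\omega,\lambda_0\lambda_1^2\rangle$ would vanish identically, and polarization would give $\omega\perp V^{(3)}$. Its zero set is the required null set.

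**Case 2: $V^{(2)}=\mathbb R^r$.** For each nonzero $q=(q_0,\dots,q_J)\in(\mathbb Q^r)^{J+1}$, define

$$P_q(\lambda)=\begin{cases}\sum_z\langle q_z,\lambda_z\rangle,&\text{if some }q_z\notin V^\perp,\\[2pt] \sum_z\langle q_z,\lambda_z^2\rangle,&\text{otherwise.}\end{cases}$$

Each $P_q$ is a nonzero polynomial on $V^{J+1}$; in the second case this follows from $V^{(2)}=\mathbb R^r$ by polarization. The union of their zero sets is null. Suppose that $\lambda$ lies outside this union.

The point $(0,\mathbf 1)$ lies in the closure of the semianalytic set

$$\{(u,\eta):u>0,\ \exp(-u\lambda_z\eta)\in V\text{ for all }z\},$$

as one sees by taking $u=\kappa(t)$ and $\eta=y(t)/\kappa(t)$. By (R3), there is an analytic curve $(u(s),\eta(s))$ that starts at this point and enters the set. Put $\tilde y(s)=u(s)\eta(s)$. Then $\exp\{-\lambda_z\tilde y(s)\}\in V$ identically in $s$.

We claim that the $(J+1)r$ series $\lambda_{z\ell}\tilde y_\ell(s)$ are linearly independent over $\mathbb Q$. Suppose that $\sum_z\langle q_z,\lambda_z\tilde y\rangle\equiv0$ for some nonzero rational $q$. Dividing by $u(s)$ and letting $s\downarrow0$ gives $\sum_z\langle q_z,\lambda_z\rangle=0$. Since $P_q(\lambda)\ne0$, every $q_z$ must lie in $V^\perp$. Hence

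$$0=\sum_z\langle q_z,\exp(-\lambda_z\tilde y)-\mathbf 1\rangle=\tfrac12u^2\sum_z\langle q_z,\lambda_z^2\eta^2\rangle+O(u^3),$$

where the linear term vanishes by the assumed relation. This gives $P_q(\lambda)=0$, a contradiction.

Now apply (R2) to the series $-\lambda_{z\ell}\tilde y_\ell$. The field generated by them and their exponentials has transcendence degree at least $(J+1)r+1$. On the other hand, it is generated by the $r$ series $\tilde y_\ell$ together with $k$ coordinates of $\exp(-\lambda_z\tilde y)\in V$ for each $z$. Therefore

$$(J+1)r+1\le r+(J+1)k,$$

which contradicts (A2). This proves (b). ∎

## Appendix B. Proof of Theorem 2

### B.1 Key identities for a mixture

Let $a,b$ be the extreme populations, and fix one mixture $\alpha\in(0,1)$ in the family. Write $\Lambda_a,\Lambda_b,\Lambda$ for the cumulative hazards under the reference treatment in these three populations. Write $\theta_{za},\theta_{zb},\theta_z$ for the hazard ratios. For every $z$,

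$$(1-\alpha)e^{-\theta_{za}\Lambda_a}+\alpha e^{-\theta_{zb}\Lambda_b}=e^{-\theta_z\Lambda}. \tag{B1}$$

Let $\pi_z\in(0,1)$ be the share of $b$ among the survivors under treatment $z$. Then

$$\log\frac{\pi_z}{\alpha}=\theta_z\Lambda-\theta_{zb}\Lambda_b,\qquad \log\frac{1-\pi_z}{1-\alpha}=\theta_z\Lambda-\theta_{za}\Lambda_a. \tag{B2}$$

The function $\Lambda$ is not identically zero, since two treatments are distinct. By continuity, choose times $t_n$ at which $\Lambda(t_n)$ decreases strictly to zero. By (B1) with $z=0$, we may pass to a subsequence along which

$$\Lambda_a/\Lambda\to d_a\ge0,\qquad \Lambda_b/\Lambda\to d_b\ge0,\qquad(1-\alpha)d_a+\alpha d_b=1 .$$

With $\xi=\alpha d_b\in[0,1]$, the first-order terms of (B1) give

$$\theta_z=(1-\xi)\theta_{za}+\xi\theta_{zb}\qquad\text{for all }z. \tag{B3}$$

**Lemma 1.** *The conclusion of Theorem 2 holds if $\Lambda_a\equiv\Lambda_b$. It also holds if two distinct treatments have the same hazard ratio in $a$ as in $b$.*

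*Proof.* If $\Lambda_a\equiv\Lambda_b$, both equal $\Lambda$. Then (B1) gives

$$(1-\alpha)e^{(\theta_z-\theta_{za})\Lambda}+\alpha e^{(\theta_z-\theta_{zb})\Lambda}=1$$

on an interval of values of $\Lambda$. Strict convexity forces $\theta_{za}=\theta_{zb}=\theta_z$. So $a$ and $b$, and hence their mixtures, have the same curves.

For the second claim, label the two treatments $0$ and $1$. By (B3), $\theta_{1a}=\theta_{1b}=\theta_1$. This value is not one, because the treatments are distinct. Equation (B1) for $z=0,1$ is then the equality case of Jensen's inequality for $u\mapsto u^{\theta_1}$. Hence $\Lambda_a\equiv\Lambda_b$. ∎

For the rest of the proof of Theorem 2 we may therefore assume:

$$\text{the vectors }(\theta_{za},\theta_{zb})\text{ of distinct treatments are pairwise linearly independent.} \tag{B4}$$

For treatments $0$ and $1$, abbreviate $\theta_a=\theta_{1a}$, $\theta_b=\theta_{1b}$ and $\theta=\theta_1$. Define $\nu=\nu(\xi)$ and $D=D(\xi)$ by (3).

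**Lemma 2.** *Suppose $\theta_a\neq\theta_b$. Every real solution $(\Lambda_a,\Lambda_b,\Lambda)$ of (B1) for $z=0,1$ satisfies*

$$(\theta-\theta_b)\Lambda=\log\frac{\pi_1}{\alpha}-\theta_b\log\frac{\pi_0}{\alpha}, \tag{B5}$$

$$(\theta-\theta_a)\Lambda=\log\frac{1-\pi_1}{1-\alpha}-\theta_a\log\frac{1-\pi_0}{1-\alpha}, \tag{B6}$$

$$K(\xi,\pi_1)-\theta K(\nu,\pi_0)=D. \tag{B7}$$

*If $0<\xi<1$, every $(\pi_0,\pi_1)\in(0,1)^2$ satisfying (B7) arises from a unique real solution, which depends analytically on $(\pi_0,\pi_1)$.*

*Proof.* Eliminating $\Lambda_b$ and $\Lambda_a$ from (B2) gives (B5) and (B6). Add these two equations with weights $\xi$ and $1-\xi$. The left side vanishes by (B3). Since $\xi\theta_b=\theta\nu$ and $(1-\xi)\theta_a=\theta(1-\nu)$, the result is (B7).

Conversely, define $\Lambda$ by (B5). Then (B7) implies (B6). Define $\Lambda_a,\Lambda_b$ by (B2) for $z=0$. Equations (B5) and (B6) give (B2) for $z=1$, and (B1) follows for both treatments. ∎

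For $0<p<1$, put $Q_p(\pi)=\operatorname{sign}(\pi-p)\sqrt{K(p,\pi)}$. The function $K(p,\cdot)$ is strictly convex, has a nondegenerate zero at $p$, and diverges at $0$ and $1$. Hence $Q_p$ is an increasing analytic diffeomorphism from $(0,1)$ onto $\mathbb R$. For $0<\xi<1$, the curve (B7) becomes

$$Q_\xi(\pi_1)^2-\theta\,Q_\nu(\pi_0)^2=D. \tag{B8}$$

In these coordinates it is a hyperbola if $D\ne0$, and a pair of lines if $D=0$.

### B.2 Four populations and two treatments

Consider the populations with mixing proportions $0,\alpha,\alpha',1$, and two distinct treatments $0,1$. In the population with proportion $\beta$, the two cumulative hazards divided by $\Lambda$ converge along $t_n$ to

$$\lambda_0(\beta)=(1-\beta)d_a+\beta d_b,\qquad \lambda_1(\beta)=(1-\beta)\theta_ad_a+\beta\theta_bd_b .$$

**Suppose first that $d_b=0$.** The case $d_a=0$ is symmetric. The hazard ratio equals $\theta_a$ at $\beta=0,\alpha,\alpha'$. We have $\theta_a\ne1$, since otherwise the treatments would agree in two populations and hence in all. At each time, the function

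$$\beta\mapsto\{(1-\beta)S_{0a}+\beta S_{0b}\}^{\theta_a}$$

agrees with an affine function at three points. It is strictly convex or strictly concave unless $S_{0a}=S_{0b}$. Thus $\Lambda_a\equiv\Lambda_b$, and Lemma 1 applies.

**Now suppose that $d_a,d_b>0$.** The affine functions $\lambda_0,\lambda_1$ are positive on $[0,1]$, and they are linearly independent by (B4). Here $V$ consists of the affine functions of $\beta$ on the four points, and $V^{(2)}$ of the quadratics. No polynomial of degree exactly three belongs to $V^{(2)}$.

Expansion (A3) holds along $t_n$ with $\kappa=\Lambda$, so $B=\lambda_0\lambda_1(\lambda_1-\lambda_0)\in V^{(2)}$. Hence one of its three factors is constant in $\beta$. By linear independence, this constant is nonzero and the other two factors are nonconstant.

If $\lambda_0$ is constant, the following vector belongs to $V^{(2)}$:

$$H-\tfrac12\lambda_0F_1(F_1-F_0)=\tfrac1{12}B(\lambda_0+4\lambda_1)y^3+O(\kappa^4).$$

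The case of constant $\lambda_1$ follows by exchanging the treatments. If $\lambda_1-\lambda_0$ is constant, the following vector belongs to $V^{(2)}$:

$$H-\tfrac12(\lambda_1-\lambda_0)F_0F_1=\tfrac1{12}B(\lambda_0+\lambda_1)y^3+O(\kappa^4).$$

In each case, dividing by $\kappa^3$ and taking the limit puts a polynomial of degree exactly three in $V^{(2)}$. This contradiction proves (i). ∎

### B.3 Three populations and three treatments

Label three pairwise distinct treatments $0,1,2$. We derive a contradiction from (B4).

**The case $\xi=0$.** The case $\xi=1$ is symmetric. Here $\theta_z=\theta_{za}$. These three numbers are distinct, since two treatments that agree in $a$ and in the mixture also agree in $b$. With $\rho=e^{\Lambda-\Lambda_a}$, equation (B2) gives

$$f_z(\rho):=\log\frac{1-(1-\alpha)\rho^{\theta_z}}{\alpha}=\theta_z\Lambda-\theta_{zb}\Lambda_b .$$

Choose $\gamma\ne0$ with $\sum_z\gamma_z(\theta_z,\theta_{zb})=0$. Then $\sum_z\gamma_zf_z$ vanishes at the points $\rho(t_n)$, which tend to $1$.

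None of these points equals $1$. If one did, we would have $\theta_z\Lambda=\theta_{zb}\Lambda_b$ for all $z$, with $\Lambda>0$. This would give $\theta_{zb}=\theta_z=\theta_{za}$, contrary to (B4).

By analyticity, $\sum_z\gamma_zf_z\equiv0$ on $(0,1]$. As $\rho\downarrow0$,

$$f_z(\rho)=-\log\alpha-(1-\alpha)\rho^{\theta_z}\{1+o(1)\}.$$

The constant terms give $\sum_z\gamma_z=0$. The term with the smallest $\theta_z$ among those with $\gamma_z\ne0$ then cannot cancel, a contradiction.

**The case $0<\xi<1$.** By (B3) and (B4), the three vectors $(\theta_z,\theta_{za})$ are pairwise linearly independent, and so are the three vectors $(\theta_z,\theta_{zb})$. We continue the solution analytically beyond the follow-up window and examine its two ends.

*Step 1: continuation.* The points $(\pi_0,\pi_1)(t_n)$ are distinct, lie on (B8), and converge to $(\alpha,\alpha)$. Infinitely many lie on one branch of the hyperbola, or on one of the two lines. Parametrize this branch analytically by $\mathbb R$.

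Lemma 2 gives analytic functions $\Lambda_a,\Lambda_b,\Lambda$ along the branch. They need not be positive or monotone. Equation (B1) for $z=2$ holds at a set of parameter values with an accumulation point, so it holds on the whole branch. Thus (B2) holds there for all three treatments, with $\pi_z\in(0,1)$.

By (B8), each of $\pi_0,\pi_1$ tends to $0$ or $1$ at each end of the branch. The two ends have different pairs of limits.

*Step 2: the limits are $(0,0)$ and $(1,1)$.* Suppose that $\pi_0$ and $\pi_1$ have different limits at an end. Then $|\Lambda|\to\infty$ by (B5). Pass to a sequence approaching that end along which, for each $z$, either $\pi_z\ge1/2$ throughout or $1-\pi_z\ge1/2$ throughout.

Two of the three treatments fall in the same case. By (B2), two independent linear forms in $(\Lambda,\Lambda_b)$, or two in $(\Lambda,\Lambda_a)$, are then bounded. So $\Lambda$ is bounded, a contradiction.

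*Step 3: the end $(0,0)$.* The second equation of (B2), for $z=0,1$, shows that $(\Lambda,\Lambda_a)$ has a finite limit $(\Lambda^*,\Lambda_a^*)$. The first equation then gives $\Lambda_b\to+\infty$, and

$$\pi_z\sim c_ze^{-\theta_{zb}\Lambda_b}\to0,\qquad z=0,1,2,$$

with constants $c_z>0$. Consequently,

$$\theta_z\Lambda^*-\theta_{za}\Lambda_a^*=-\log(1-\alpha)\ne0,\qquad z=0,1,2. \tag{B9}$$

Choose $\gamma\ne0$ with $\sum_z\gamma_z(\theta_z,\theta_{za})=0$. All three $\gamma_z$ are nonzero, by pairwise independence. Equation (B9) gives $\sum_z\gamma_z=0$, and then (B2) gives

$$\sum_z\gamma_z\log(1-\pi_z)\equiv0 .$$

Since $\log(1-\pi_z)\sim-c_ze^{-\theta_{zb}\Lambda_b}$, the smallest of the three exponents $\theta_{zb}$ must occur at least twice. Thus two treatments have the same value of $\theta_{zb}$.

*Step 4: the end $(1,1)$.* The same argument with $a$ and $b$ exchanged gives two treatments $z\ne z'$ with $\theta_{za}=\theta_{z'a}$. By pairwise independence, $\theta_z\ne\theta_{z'}$. Subtracting their equations in (B9) gives $\Lambda^*=0$.

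Now (B9) shows that all three values of $\theta_{za}$ are equal. The two treatments found in Step 3 therefore have the same vector $(\theta_{za},\theta_{zb})$. This contradicts (B4) and proves (ii). ∎

## Appendix C. Proof of Theorem 3

### C.1 The zero of $D$

The function $\nu(\xi)$ is strictly increasing, satisfies $\nu(\xi)<\xi$ on $(0,1)$, and equals $\alpha$ at $\xi^+$. Hence $D(\alpha)<0<D(\xi^+)$.

On $(\alpha,\xi^+)$, the term $K(\xi,\alpha)$ increases. Also $\nu<\alpha$ there, so

$$\frac{d}{d\xi}\big[\theta(\xi)K\{\nu(\xi),\alpha\}\big]=\theta_b\log\frac{\nu}{\alpha}-\theta_a\log\frac{1-\nu}{1-\alpha}<0 .$$

Thus $D$ is strictly increasing on this interval and has exactly one zero in it.

### C.2 Existence

Take $\xi=\xi^*$, so that $D=0$ and $\nu<\alpha<\xi$. The point $(\alpha,\alpha)$ satisfies (B8), with $Q_\nu(\alpha)>0>Q_\xi(\alpha)$. It therefore lies on the line

$$Q_\xi(\pi_1)=-\sqrt\theta\,Q_\nu(\pi_0). \tag{C1}$$

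Along this line, $\pi_1$ increases from $\alpha$ to $1$ as $\pi_0$ decreases from $\alpha$ to $0$. Since $\theta>\theta_b$, equation (B5) shows that $\Lambda$ increases from $0$ to $\infty$, with nonzero derivative. Use $t=\Lambda$ as the time scale. By (B2),

$$\Lambda_b=t-\log\frac{\pi_0}{\alpha},\qquad \theta_a\Lambda_a=\theta t-\log\frac{1-\pi_1}{1-\alpha}.$$

Both functions are smooth and increase from $0$ to $\infty$, so they are cumulative hazards. Assign the corresponding survival curves, with hazard ratios $\theta_a$ and $\theta_b$, to the two subgroups. By Lemma 2, the union has the constant hazard ratio $\theta(\xi^*)$.

### C.3 Necessity and uniqueness

Take any model as in the theorem. The identities of Appendix B.1 apply, and $\theta=\theta(\xi)$ for some $\xi\in[0,1]$. As $t\to\infty$ we have $\Lambda\to\infty$. Hence (B5) gives $\pi_0\to0$ if $\xi<1$, and (B6) gives $\pi_1\to1$ if $\xi>0$. Along the sequence $t_n$, equation (B2) gives

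$$\frac{\operatorname{logit}\pi_0-\operatorname{logit}\alpha}{\Lambda}\to\frac{\alpha-\xi}{\alpha(1-\alpha)},\qquad \frac{\operatorname{logit}\pi_1-\operatorname{logit}\alpha}{\Lambda}\to\frac{\theta(\alpha-\nu)}{\alpha(1-\alpha)} .$$

Suppose that $\xi<\alpha$, so that also $\nu<\alpha$. Then $\pi_0,\pi_1>\alpha$ at some $t_n$. Since $\pi_0\to0$, there is a first later time at which $\min(\pi_0,\pi_1)=\alpha$. Both $K(\xi,\cdot)$ and $K(\nu,\cdot)$ are strictly increasing on $[\alpha,1)$, so (B7) forces $\pi_0=\pi_1=\alpha$ at that time. Equation (B5) then gives $\Lambda=0$, contrary to $\Lambda\ge\Lambda(t_n)>0$.

Suppose instead that $\nu>\alpha$, so that also $\xi>\alpha$. Then $\pi_0,\pi_1<\alpha$ at some $t_n$, while $\pi_1\to1$. The first later time at which $\max(\pi_0,\pi_1)=\alpha$ gives the same contradiction, using (B6).

We conclude that $\nu\le\alpha\le\xi$, that is, $\xi\in[\alpha,\xi^+]$. As $\pi_0$ moves from $\alpha$ to $0$ it takes the value $\nu$, and at that time (B7) gives $D\ge0$. As $\pi_1$ moves from $\alpha$ to $1$ it takes the value $\xi$, and at that time (B7) gives $D\le0$. Thus $D=0$ and $\xi=\xi^*$.

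Finally, the path $(\pi_0,\pi_1)$ starts on the line (C1) and lies on it for all large $t$. An excursion along the other line of (B8) would begin and end at the intersection of the two lines. By Lemma 2, the nondecreasing functions $\Lambda_a$ and $\Lambda_b$ would have the same values at both ends of the excursion. They would be constant during it, and so would $(\pi_0,\pi_1)$. There is therefore no excursion. On (C1), the value of $\Lambda$ determines the point, and hence all six survival curves. ∎
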